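# Tangent spaces to Lipschitzian manifolds: a short proof of Rockafellar's theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Rockafellar showed that each Clarke tangent cone to a Lipschitzian manifold in $R^N$ (a set that is locally a Lipschitzian graph in $C^1$ coordinates) is a linear subspace. It equals the lower limit of the nearby tangent spaces, and its dimension decides whether the manifold is strictly smooth at the point. We deduce the whole theorem from Rademacher's differentiability theorem, with no further integration and no subdifferential calculus. The main step applies the intermediate value theorem on one well-chosen segment.

*Key Words:* Lipschitzian manifolds, Clarke tangent cone, mean value inequality, maximal monotone relations.

RÉSUMÉ. — Nous donnons une preuve courte du théorème de Rockafellar sur le cône tangent de Clarke à une partie de $R^N$ qui est localement un graphe lipschitzien en coordonnées $C^1$. Le théorème de Rademacher étant admis, elle n'utilise ni intégration ni calcul sous-différentiel.

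*Mots-clés :* Variétés lipschitziennes, cône tangent de Clarke, inégalité des accroissements finis, relations monotones maximales.

## 1. INTRODUCTION

One way to give second derivatives to a nonsmooth convex function is to take tangent cones to the graph of its subdifferential. Rockafellar [7] discovered that the Clarke tangent cone to such a graph is always a subspace. His main theorem [7, Theorem 3.5] holds for every Lipschitzian manifold. It expresses the cone through the ordinary tangent spaces at neighboring points and characterizes the points of strict smoothness. The object of this article is a simpler proof of that theorem in full.

The difficulty lies in passing from derivatives, which exist only almost everywhere, to difference quotients at all points. In [7] this is done by slicing a cylinder with Fubini's theorem, integrating the derivative along a dense family of lines, and extending the estimate by continuity. Linearity of the cone is proved separately, by combining a reflection with the convexity of Clarke tangent cones in general. Strict smoothness is then reached through two corollaries on strict differentiability and a proposition whose proof is left to the reader.

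Parts of the theorem have since been treated in other ways. Mordukhovich and Wang [6] study related questions in Banach spaces by coderivative calculus. Jourani and Sène [4, Theorem 5.2] prove the dimension criterion for strict differentiability directly, which does not require the passage just described. Gfrerer and Outrata [3, Lemma 2.1] (see also [2, Lemma 2.9]) obtain the criterion by convergence of derivatives from Clarke's calculus. That route rests on the gradient formula [1, Theorem 2.5.1], whose proof again uses Fubini's theorem and integration along lines. The familiar alternative is to mollify and differentiate under the integral sign.

Our proof makes the passage with the intermediate value theorem and the fact that Lipschitzian mappings preserve null sets, a fact needed anyway for the first assertion of the theorem. The rest follows from one two-sided estimate for the distance to a graph. Linearity is read off from the limit formula, so the convexity theorem and the reflection are not needed. Neither are the intermediate results on strict differentiability. As in [7], Rademacher's theorem is taken as known.

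The auxiliary statements are not new. The inequality in Proposition 3.1 is classical (cf. [1, Proposition 2.6.5]), Corollary 3.2 is part of [7, Theorem 3.2], and Proposition 4.1 is a case of the standard relation between graphical and pointwise convergence [8, Chapter 5]. All three are proved below. The idea of taking the last crossing of a nonexceptional level comes from Zygmund's monotonicity criterion for functions of one variable [9, Chapter VI]. Our contribution is the mapping (3.3), which makes this idea work directly for vector functions of several variables, and the short deduction of the theorem that follows. We know of no earlier proof along these lines.

Definitions are given in § 2, the mean value inequality in § 3, and the theorem, with its application to maximal monotone relations, in § 4.

## 2. LIPSCHITZIAN MANIFOLDS

Following [7], we call $M\subset R^N$ a *Lipschitzian manifold of dimension $n$* if it is covered by open sets $X$ with the following property. There is a $C^1$ diffeomorphism $\Phi$ of $X$ onto an open subset of $R^n\times R^m$, where $m=N-n$, such that

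$$\Phi(M\cap X)=\operatorname{gph}F=\{(u,F(u))\mid u\in U\}\tag{2.1}$$

for some open set $U\subset R^n$ and some Lipschitzian $F:U\to R^m$. We suppose $n\ge1$. For $n=0$ the set $M$ is discrete and the theorem is trivial.

A set will be called *null* if its $n$-dimensional Hausdorff measure is zero, that is, if it has countable covers $\{E_j\}$ with $\sum_j(\operatorname{diam}E_j)^n$ arbitrarily small. It is immediate from this definition that countable unions and Lipschitzian images of null sets are null. The same therefore holds for locally Lipschitzian images. In $R^n$ the null sets are those of Lebesgue measure zero, so none of them contains a ball.

Let $U'$ denote the set of points where $F$ is differentiable. *Rademacher's theorem* [8, Theorem 9.60] states that $U\setminus U'$ is null whenever $U\subset R^n$ is open and $F:U\to R^m$ is Lipschitzian.

## 3. DIFFERENCE QUOTIENTS

Throughout this section, $U\subset R^n$ is open and $F:U\to R^m$ is Lipschitzian. For $u\in U$ and $t>0$ put

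$$\Delta_{u,t}(h)=\frac{F(u+th)-F(u)}{t},\qquad h\in t^{-1}[U-u].$$

PROPOSITION 3.1. — *If $t>0$ and the segment $[u,u+th]$ lies in $U$, then for every $k\in R^m$*

$$|\Delta_{u,t}(h)-k|\le\sup_{w\in U'}|\nabla F(w)h-k|.\tag{3.1}$$

*Proof.* — If $h=0$, both sides equal $|k|$. Otherwise we may subtract from $F$ a linear transformation taking $h$ to $k$, and so assume $k=0$. Given $0<\varepsilon<|\Delta_{u,t}(h)|$, it suffices to find $w\in U'$ with $|\nabla F(w)h|\ge\varepsilon$.

Define
$$f(w)=\varepsilon^{-1}|F(w)-F(u)|-\delta\qquad(w\in U),$$
with $\delta>0$ so small that $f(u+th)>t$. All points $a$ of some ball around $u$ then satisfy

$$[a,a+th]\subset U,\qquad f(a)<0,\qquad f(a+th)>t.\tag{3.2}$$

The mapping

$$\Psi(w)=w-f(w)h\tag{3.3}$$

is Lipschitzian, so $\Psi(U\setminus U')$ is null. Fix a point $a$ of the ball outside this null set.

By (3.2), the continuous function $\sigma\mapsto f(a+\sigma h)-\sigma$ has a last zero $s$ in $(0,t)$ and is positive on $(s,t]$. Let $w=a+sh$. Then $f(w)=s$, so $\Psi(w)=a$, and the choice of $a$ forces $w\in U'$. For $0<\tau\le t-s$, the triangle inequality gives

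$$|F(w+\tau h)-F(w)|\ \ge\ \varepsilon\,[f(w+\tau h)-f(w)]\ >\ \varepsilon\,[(s+\tau)-s]=\varepsilon\tau.$$

Dividing by $\tau$ and letting $\tau\downarrow0$, we get $|\nabla F(w)h|\ge\varepsilon$. □

Geometrically, $\Psi$ projects the graph of $f$ into $R^n$ along the direction $(h,1)$. The exceptional part of the graph has a null projection, and we have chosen a line in that direction which misses it.

COROLLARY 3.2. — *For $\bar u\in U$, $h\in R^n$ and $k\in R^m$,*

$$\lim_{u\to\bar u,\ t\downarrow0}\Delta_{u,t}(h)=k\quad\Longleftrightarrow\quad\lim_{u(\in U')\to\bar u}\nabla F(u)h=k.$$

*Proof.* — Suppose $|\Delta_{u,t}(h)-k|\le\varepsilon$ for all $u$ near $\bar u$ and all small $t$. Letting $t\downarrow0$ gives $|\nabla F(u)h-k|\le\varepsilon$ for all $u\in U'$ near $\bar u$.

Conversely, suppose the latter bound holds on $U'\cap V$, where $V\subset U$ is an open ball around $\bar u$. Proposition 3.1, applied on $V$, gives the former bound whenever $u$ and $u+th$ lie in $V$. □

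## 4. TANGENT SPACES

Let $C_i$ be nonempty subsets of $R^N$ depending on a parameter $i$ that tends to a limit. Their lower and upper limits are

$$\liminf C_i=\{z\mid \operatorname{dist}(z,C_i)\to0\},\qquad \limsup C_i=\{z\mid \liminf\operatorname{dist}(z,C_i)=0\}.$$

Thus $z$ is in the lower (upper) limit when it is a limit of points $z_\nu\in C_{i_\nu}$ along every (some) sequence of parameters tending to the limit. When the two sets agree, their common value is $\lim C_i$.

The *Clarke tangent cone* to $M$ at $\bar x\in M$ is

$$T_M(\bar x)=\liminf_{x(\in M)\to\bar x,\ t\downarrow0}t^{-1}[M-x].\tag{4.1}$$

The set $M$ is *strictly smooth* at $\bar x$ if the lower limit in (4.1) is a limit and is a subspace. It is *smooth* at $x$ if $\lim_{t\downarrow0}t^{-1}[M-x]$ exists and is a subspace. That subspace is the *tangent space* $S_M(x)$.

PROPOSITION 4.1. — *Let $G_i$ be functions from subsets of $R^n$ to $R^m$ with a common Lipschitz modulus $\gamma$ and with $G_i(0)=0$. Suppose each $h\in R^n$ eventually belongs to the domain of $G_i$. Then*

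$$\liminf\operatorname{gph}G_i=\{(h,k)\mid G_i(h)\to k\},$$

*and $\lim\operatorname{gph}G_i$ exists if and only if $G_i(h)$ converges for every $h$.*

*Proof.* — For $h,h'$ in the domain of $G_i$ we have $|G_i(h)-k|\le\gamma|h-h'|+|G_i(h')-k|$. Hence

$$\operatorname{dist}((h,k),\operatorname{gph}G_i)\le|G_i(h)-k|\le(1+\gamma)\operatorname{dist}((h,k),\operatorname{gph}G_i).$$

So $(h,k)$ is in the lower limit exactly when $k$ is the limit of $G_i(h)$, and in the upper limit exactly when $k$ is a cluster point of $G_i(h)$. A cluster point exists for every $h$, because $|G_i(h)|\le\gamma|h|$. Both assertions follow. □

We can now prove the main theorem.

THEOREM 4.2 (Rockafellar [7, Theorem 3.5]). — *Suppose $M\subset R^N$ is a Lipschitzian manifold of dimension $n$. Denote by $M'$ the set of its smooth points, and let $\bar x\in M$ be arbitrary.*

*a) The set $M\setminus M'$ has $n$-dimensional Hausdorff measure zero, and $\dim S_M(x)=n$ for all $x\in M'$.*

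*b) The cone $T_M(\bar x)$ is a linear subspace of dimension at most $n$, and*

$$T_M(\bar x)=\liminf_{x(\in M')\to\bar x}S_M(x).$$

*c) The following are equivalent:*

- *(i) $M$ is strictly smooth at $\bar x$;*
- *(ii) $\dim T_M(\bar x)=n$;*
- *(iii) $\bar x\in M'$, and $S_M(x)\to S_M(\bar x)$ as $x\to\bar x$ in $M'$.*

*Proof.* — We first check that coordinates may be changed. Take $\Phi$ as in (2.1) with $\bar x\in X$, and let $A=\nabla\Phi(\bar x)$. Since $\Phi$ is $C^1$,

$$\frac{\Phi(x_\nu+t_\nu z_\nu)-\Phi(x_\nu)}{t_\nu}\to Az\quad\text{whenever}\quad x_\nu\to\bar x,\ \ t_\nu\downarrow0,\ \ z_\nu\to z,$$

and likewise for $\Phi^{-1}$. Hence $A$ carries the lower and upper limits of $t^{-1}[M-x]$ onto those of $t^{-1}[\operatorname{gph}F-\Phi(x)]$, whether $x$ stays at $\bar x$ or tends to $\bar x$ in $M$. This applies at every point of $M\cap X$. So Clarke cones, smooth points and strictly smooth points correspond, and $S_M(x)$ becomes $\nabla\Phi(x)S_M(x)$. Since $\nabla\Phi(x)\to A$ and $A$ is invertible, the lower and upper limits of the tangent spaces also correspond under $A$. Finally, $\Phi^{-1}$ preserves null sets, and countably many sets $X$ cover $M$.

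We may therefore assume $M=\operatorname{gph}F$. Write $x=(u,F(u))$ and $\bar x=(\bar u,F(\bar u))$. Then $x\to\bar x$ means $u\to\bar u$, and

$$t^{-1}[M-x]=\operatorname{gph}\Delta_{u,t}.$$

The functions $\Delta_{u,t}$ and $\nabla F(u)$ vanish at $0$ and inherit the Lipschitz modulus of $F$. As $U$ is open, Proposition 4.1 applies to both families.

*a)* Keep $u$ fixed. By Proposition 4.1, $M$ is smooth at $x$ exactly when $\Delta_{u,t}$ converges pointwise, as $t\downarrow0$, to a function whose graph is a subspace, that is, to a linear function. The common modulus makes such convergence uniform on the unit sphere, so the condition says precisely that $u\in U'$. In that case $S_M(x)=\operatorname{gph}\nabla F(u)$, which has dimension $n$. The set $M\setminus M'$ is null, being the image of $U\setminus U'$ under the Lipschitzian mapping $u\mapsto(u,F(u))$.

*b)* Proposition 4.1, Corollary 3.2, and Proposition 4.1 again give

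$$\begin{aligned}
T_M(\bar x)&=\{(h,k)\mid \Delta_{u,t}(h)\to k\ \text{ as } u\to\bar u,\ t\downarrow0\}\\
&=\{(h,k)\mid \nabla F(u)h\to k\ \text{ as } u\to\bar u \text{ in } U'\}\\
&=\liminf_{x(\in M')\to\bar x}S_M(x).
\end{aligned}\tag{4.2}$$

The vectors $h$ for which $\nabla F(u)h$ converges form a subspace $H\subset R^n$, and the limit is linear in $h$. By the second line of (4.2), $T_M(\bar x)$ is the graph of this linear function on $H$. It is thus a subspace of dimension $\dim H\le n$.

*c)* Condition (ii) means $H=R^n$. By (4.2), this says that $\Delta_{u,t}(h)$ converges for every $h$. By Proposition 4.1, that holds exactly when the lower limit (4.1) is a limit. Since $T_M(\bar x)$ is a subspace, (ii) is equivalent to (i).

Suppose (i) and (ii) hold. Keeping $x=\bar x$ in the limit shows that $\bar x\in M'$ and $S_M(\bar x)=T_M(\bar x)$. Since $H=R^n$, Proposition 4.1 shows that the spaces $S_M(x)=\operatorname{gph}\nabla F(u)$ converge, and by (b) their limit is $T_M(\bar x)$. This is (iii). Conversely, (iii) and (b) give $T_M(\bar x)=S_M(\bar x)$, which has dimension $n$ by (a). □

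The first two lines of (4.2) also recover the description of the Clarke tangent cone to a Lipschitzian graph in [7, Theorem 3.2].

We end with the application that motivated the theorem, using the same coordinates as [7]. A relation $D:R^n\rightrightarrows R^n$ is *monotone* if $(x_1-x_2)\cdot(y_1-y_2)\ge0$ for any two points $(x_1,y_1)$, $(x_2,y_2)$ of its graph. It is *maximal monotone* if, moreover, no monotone relation has a strictly larger graph.

COROLLARY 4.3. — *If $D:R^n\rightrightarrows R^n$ is maximal monotone, all conclusions of Theorem 4.2 hold for $M=\operatorname{gph}D$. In particular, every Clarke tangent cone to $\operatorname{gph}D$ is a subspace of dimension at most $n$.*

*Proof.* — In the coordinates $(u,v)=(x+y,x-y)$, monotonicity reads $|v_1-v_2|\le|u_1-u_2|$. Minty's theorem [5] states that $x+y$ takes every value in $R^n$ as $(x,y)$ runs over the graph of a maximal monotone relation. In these coordinates, therefore, $M$ is the graph of a Lipschitzian function on $R^n$. □
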